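\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}{Property}
\renewcommand{\theproperty}{\Alph{property}}
\DeclareMathOperator{\arctanh}{arctanh}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Diversity Theorem for Red Queen Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Red Queen dynamics model two haploid sexual species in zero-sum competition under weak selection, with two alleles per gene. Rabani, Schulman and Sinclair determined how much diversity survives when all genotypes are present initially. If the game has no pure Nash equilibrium, the entropy of the populations exceeds a positive constant for an infinite total time. If it has no strict pure equilibrium, the time integral of the entropy diverges. If it has a strict pure equilibrium, that integral is finite on a set of initial populations of positive measure.

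We prove this theorem in about a page, using a union bound and elementary calculus. The proof rests on one estimate: with payoffs scaled to $[0,1]$, the growth rate of a minority allele differs by at most the entropy from its advantage against the majority genotypes. Separately, we shorten the analysis of the same authors' example, which has no pure equilibrium but whose entropy returns arbitrarily close to zero from almost every initial state.
\end{abstract}

\section{Introduction}

Under weak selection, a sexually reproducing haploid population stays close to a product distribution over its genes~\cite{Nagylaki}. Its allele frequencies follow replicator dynamics, which can be read as multiplicative weight updates in a game played by the genes~\cite{CLPV}. When fitnesses are fixed, such dynamics generically end in a monoculture~\cite{MPP}. Piliouras and Schulman~\cite{PS} proposed competition with a second evolving species as a source of lasting diversity.

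In their model, species $A$ has $n\ge1$ genes and species $B$ has $m\ge1$ genes, each with alleles $0$ and $1$. Number all the genes $1,\dots,N$, where $N=n+m$. A pair of genotypes is then a \emph{corner} $v\in\{0,1\}^N$. Given a payoff function $u:\{0,1\}^N\to\mathbb R$, gene $k$ receives $u_k=u$ if it belongs to $A$ and $u_k=-u$ if it belongs to $B$. Let $p_{k,b}(t)$ be the frequency of allele $b$ at gene $k$, and let $W$ be a random corner with independent coordinates and $\Pr[W_k=b]=p_{k,b}(t)$. The \emph{Red Queen dynamics} are
\begin{equation}\label{eq:dyn}
  \dot p_{k,b}=p_{k,b}\bigl(\E[u_k(W)\mid W_k=b]-\E[u_k(W)]\bigr).
\end{equation}
A state is \emph{interior} if every $p_{k,b}$ is positive. Diversity is measured by the combined entropy of the two species,
\[
  H(t)=\sum_{k=1}^N h\bigl(p_{k,0}(t)\bigr),\qquad h(z)=-z\log_2z-(1-z)\log_2(1-z).
\]
Write $v^k$ for $v$ with coordinate $k$ flipped, and let
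\[
  a_k(v)=u_k(v^k)-u_k(v)
\]
be the gain to gene $k$ from deviating at $v$. The corner $v$ is a \emph{pure Nash equilibrium} if $a_k(v)\le0$ for all $k$, and a \emph{strict} one if $a_k(v)<0$ for all $k$.

Rabani, Schulman and Sinclair~\cite{RSS} distinguish three senses in which diversity may persist. The strongest is the following.

\begin{property}\label{A}
From every interior initial state, $\liminf_{t\to\infty}H(t)>0$.
\end{property}

Property~\ref{A} was established in~\cite{PS} for competition between species with two phenotypes each. It does not extend to general games.

\begin{theorem}[\cite{RSS}]\label{thm:example}
There is a game with $n=m=2$ and no pure Nash equilibrium in which $\liminf_{t\to\infty}H(t)=0$ from all interior initial states outside a set of measure zero.
\end{theorem}

The two weaker senses allow the entropy to come close to zero.

\begin{property}\label{B}
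From every interior initial state, $\int_0^\infty\max\{0,H(t)-\varepsilon\}\,dt=\infty$ for some $\varepsilon>0$.
\end{property}

\begin{property}\label{C}
From every interior initial state, $\int_0^\infty H(t)\,dt=\infty$.
\end{property}

The main theorem of~\cite{RSS}, and the main subject of this paper, relates them to the pure equilibria of the game.

\begin{theorem}[\cite{RSS}]\label{thm:main}
For all $n,m\ge1$ and every payoff function $u$, the dynamics~\eqref{eq:dyn} satisfy the following.
\begin{enumerate}
\item[\textnormal{(i)}] If there is no pure Nash equilibrium, Property~\ref{B} holds, with an $\varepsilon$ that depends only on~$u$.
\item[\textnormal{(ii)}] If there is no strict pure Nash equilibrium, Property~\ref{C} holds.
\item[\textnormal{(iii)}] If there is a strict pure Nash equilibrium, then $\int_0^\infty H(t)\,dt<\infty$ on a set of interior initial states of positive measure. Properties~\ref{B} and~\ref{C} both fail on that set.
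\end{enumerate}
\end{theorem}

\medskip\noindent
{\bf Interpretation of the Proof:}
The only earlier proof of Theorem~\ref{thm:main} that we know is the original one.\footnote{All comparisons refer to the arXiv text of~\cite{RSS}. We have not examined its journal version.} It fixes small neighborhoods of the corners, cuts time into epochs, and bounds escape times. Near a non-strict equilibrium it also shows that the neutral genes come to dominate the distance to the corner, and then times the successive halvings of that distance.

We ask instead whether the majority alleles eventually stop changing. If some frequency keeps returning to $\frac12$, each return contributes a fixed amount to the entropy integral. Otherwise the majority alleles settle on a corner $v$, and each minority frequency $z_k$ obeys
\[
  \frac{d}{dt}\ln z_k\ \ge\ a_k(v)-H
\]
when payoffs are scaled to $[0,1]$. The error term is the very quantity whose integral we want to bound. So one integration, for one gene, gives both (i) and (ii). No neighborhoods, epochs or comparisons between genes are needed, nor any convergence of the trajectory.

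Several ingredients are not new. Integrating the logarithmic growth rate of a strategy is the standard route to the ``folk theorem'' of evolutionary game theory~\cite{HS}, which says in part that limits of interior trajectories are Nash equilibria and that strict equilibria are asymptotically stable. Our proof of (iii) is the usual stability argument, as is the one in~\cite{RSS}. The bounded speed of the dynamics, and the slow decay of a neutral allele near a corner, are also used in~\cite{RSS}. Flokas et al.~\cite{FVLMP} show, for a wider class of dynamics, that only strict equilibria can be asymptotically stable. That result concerns whole neighborhoods, whereas (ii) concerns every interior trajectory. What we contribute is the division into the two cases above, and the use of the entropy itself as the error term.

\medskip\noindent
{\bf Organization of the Paper:}
Section~\ref{sec:prelims} records two elementary facts. Section~\ref{sec:example} gives a short proof of Theorem~\ref{thm:example}. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and does not depend on Section~\ref{sec:example}. Section~\ref{sec:discussion} contains closing remarks.

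\section{Preliminaries}\label{sec:prelims}

The bracket in~\eqref{eq:dyn} is bounded, so a trajectory that starts in the interior is interior at all finite times.

The binary entropy satisfies, for an absolute constant $C$,
\begin{equation}\label{eq:h}
  2\min\{z,1-z\}\ \le\ h(z)\ \le\ C\sqrt z\qquad(0\le z\le1).
\end{equation}
The lower bound follows from concavity, since $h(0)=h(1)=0$ and $h(\frac12)=1$. The upper bound holds because $h(z)/\sqrt z$ is continuous on $(0,1]$ and tends to $0$ as $z\to0$.

\section{Proof of Theorem~\ref{thm:example}}\label{sec:example}

We use the game of~\cite{RSS}, which has earlier roots in~\cite{SV,KPV}. The three potential functions $\theta^2,\pi,\lambda$ below also come from~\cite{RSS}, up to reparametrization. That paper follows the trajectory phase by phase as it spirals outward. We replace that analysis by a minimization over the limit set, in the manner of LaSalle's invariance principle.

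\subsection{The game}

Let $\xi_1,\xi_2$ be the values of $2p_{k,0}-1$ for the genes of $A$, and $\eta_1,\eta_2$ those for the genes of $B$. The corners become the points of $\{\pm1\}^4$. Put $X=\xi_1+\xi_2$ and $Y=\eta_1+\eta_2$, and take
\[
  u=XY+\xi_1\xi_2-\eta_1\eta_2 .
\]
This polynomial is multilinear, so it also gives the mean payoff at every state, and~\eqref{eq:dyn} becomes
\begin{equation}\label{eq:ex}
  \dot\xi_i=(1-\xi_i^2)(\xi_{3-i}+Y),\qquad
  \dot\eta_i=(1-\eta_i^2)(\eta_{3-i}-X)\qquad(i=1,2).
\end{equation}

A pure equilibrium would satisfy $\xi_i(\xi_{3-i}+Y)\ge0$ and $\eta_i(\eta_{3-i}-X)\ge0$ for both $i$. Summing over $i$ gives $-2\xi_1\xi_2\le XY\le2\eta_1\eta_2$. Since $XY\in\{0,\pm4\}$ at a corner, this forces $XY=0$, and then $\xi_1\xi_2=\eta_1\eta_2=1$. But the last equalities give $|XY|=4$. So there is no pure equilibrium.

\subsection{The limit set}

Fix an interior trajectory and let $\Lambda$ be its set of limit points as $t\to\infty$. As for any bounded trajectory of a smooth autonomous system, $\Lambda$ is nonempty, compact and invariant~\cite[Lemma~4.1]{Khalil}. We show that either $\Lambda$ contains a corner or $\Lambda=\{0\}$.

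Let $\theta=\arctanh\xi_1-\arctanh\xi_2$. Then $\dot\theta=-(\xi_1-\xi_2)$ by~\eqref{eq:ex}. Since $\arctanh'\ge1$,
\[
  \tfrac{d}{dt}\theta^2=-2\theta\,(\xi_1-\xi_2)\le-2(\xi_1-\xi_2)^2 .
\]
Hence $(\xi_1-\xi_2)^2$ is integrable on $[0,\infty)$. An integrable function with bounded derivative tends to zero (Barbalat's lemma~\cite[Lemma~8.2]{Khalil}), so $\xi_1-\xi_2\to0$. In the same way $\eta_1-\eta_2\to0$.

Thus $\Lambda$ lies in the square $\{\xi_1=\xi_2=\xi,\ \eta_1=\eta_2=\eta\}$, on which
\[
  \dot\xi=(1-\xi^2)(\xi+2\eta),\qquad \dot\eta=(1-\eta^2)(\eta-2\xi).
\]
There the function $\pi=(1-\xi^2)(1-\eta^2)$ satisfies $\dot\pi=-2\pi(\xi^2+\eta^2)$. Let $w$ minimize $\pi$ on $\Lambda$. By invariance $\dot\pi\ge0$ at $w$, so $w=0$ or $\pi(w)=0$.

If $w=0$ then $\Lambda=\{0\}$, because the origin is the unique maximizer of $\pi$. If $\pi(w)=0$ then $w$ lies on an edge of the square. On an edge $|\xi|=1$ we have $|\eta-2\xi|\ge1$, and on an edge $|\eta|=1$ we have $|\xi+2\eta|\ge1$. So the orbit of $w$ is a corner or runs monotonically along the edge to a corner. That corner belongs to $\Lambda$.

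\subsection{Trajectories that tend to the origin}

If $\Lambda$ contains a corner, then $\liminf_{t\to\infty} H(t)=0$. Otherwise the trajectory tends to the origin. Adding the equations~\eqref{eq:ex} in pairs gives
\[
  \begin{pmatrix}\dot X\\ \dot Y\end{pmatrix}
  =\begin{pmatrix}1-\xi_1\xi_2&2-\xi_1^2-\xi_2^2\\ -(2-\eta_1^2-\eta_2^2)&1-\eta_1\eta_2\end{pmatrix}
  \begin{pmatrix}X\\ Y\end{pmatrix},
\]
and the matrix tends to $\left(\begin{smallmatrix}1&2\\-2&1\end{smallmatrix}\right)$. So $\lambda=X^2+Y^2$ satisfies $\dot\lambda=(2+o(1))\lambda$ and is eventually nondecreasing. As $\lambda\to0$, it is eventually zero. A solution of a homogeneous linear system that vanishes once vanishes identically, so $X(0)=Y(0)=0$. These initial states form a set of measure zero. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Adding a constant to some $u_k$ leaves~\eqref{eq:dyn} unchanged, and multiplying all payoffs by one positive constant only rescales time. We may therefore assume that every $u_k$ takes values in $[0,1]$. Then $|\dot p_{k,b}|\le1$ and $|a_k(v)|\le1$.

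\begin{lemma}\label{lem:rate}
Fix any corner $v$. Let $z_k=\Pr[W_k\ne v_k]$ be the frequency of the allele that $v$ lacks at gene~$k$, and let $d=\sum_kz_k$. At every interior state and for every $k$,
\[
  \Bigl|\frac{\dot z_k}{z_k}-a_k(v)\Bigr|\le2d .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:dyn}, $\dot z_k/z_k=\E[u_k(W)\mid W_k\ne v_k]-\E[u_k(W)]$. The union bound and independence give $\Pr[W\ne v^k\mid W_k\ne v_k]\le d$ and $\Pr[W\ne v]\le d$. So the first expectation is within $d$ of $u_k(v^k)$, and the second is within $d$ of $u_k(v)$.
\end{proof}

\medskip\noindent
{\bf Parts (i) and (ii).}
Let $\alpha=\min_v\max_ka_k(v)\le1$. The hypothesis of (i) says that $\alpha>0$, and that of (ii) says that $\alpha\ge0$. In (i) we fix any $\varepsilon\in(0,\alpha)$, and in (ii) we put $\varepsilon=0$. For an arbitrary interior trajectory, we must show that $\int_0^\infty\max\{0,H-\varepsilon\}\,dt=\infty$.

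\medskip\noindent
\emph{Case 1: there are arbitrarily large times at which some allele has frequency $\frac12$.}
Let $t$ be such a time. Frequencies move at speed at most $1$, so~\eqref{eq:h} gives $H(t+s)\ge1-2s$ for $0\le s\le\frac12$. Hence $[t,t+\frac12]$ contributes at least $(1-\varepsilon)^2/4>0$ to the integral. There are infinitely many disjoint intervals of this kind, so the integral diverges.

\medskip\noindent
\emph{Case 2: from some time on, no allele has frequency $\frac12$.}
Take that time as time $0$. By continuity, each gene keeps the same majority allele forever. Let $v$ be the corner formed by these alleles. In the notation of Lemma~\ref{lem:rate}, every $z_k$ stays below $\frac12$, so $2d\le H$ by~\eqref{eq:h}. Choose $k$ with $a_k(v)\ge\alpha$. The lemma gives $\frac{d}{dt}\ln z_k\ge\alpha-H$, and therefore
\begin{equation}\label{eq:key}
  \int_0^TH(t)\,dt\ \ge\ \alpha T+\ln z_k(0)-\ln z_k(T)\qquad\text{for all }T\ge0 .
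\end{equation}

For (i), use $z_k(T)\le1$ in~\eqref{eq:key} to get $\int_0^T(H-\varepsilon)\,dt\ge(\alpha-\varepsilon)T+\ln z_k(0)\to\infty$.

For (ii), suppose that $I=\int_0^\infty H\,dt$ is finite. Since $\alpha\ge0$, inequality~\eqref{eq:key} gives $z_k(T)\ge z_k(0)e^{-I}$ for all $T$. Then $H\ge2z_k$ is bounded below by a positive constant, contradicting $I<\infty$.

\medskip\noindent
{\bf Part (iii).}
Let $v$ be a strict pure equilibrium and put $c=-\max_ka_k(v)\in(0,1]$. Multiplying the bound of Lemma~\ref{lem:rate} by $z_k$ and summing over $k$ gives $\dot d\le(2d-c)\,d$. In particular $\dot d\le-cd/2$ whenever $d\le c/4$. So from any interior state with $d<c/4$, the quantity $d$ decreases forever and $d(t)\le e^{-ct/2}$. By~\eqref{eq:h},
\[
  H(t)=\sum_kh(z_k(t))\le CN\,e^{-ct/4},
\]
which is integrable. These initial states form a nonempty open set, which has positive measure. Property~\ref{B} also fails there, since $\max\{0,H-\varepsilon\}\le H$. \qed

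\section{Discussion}\label{sec:discussion}

\begin{enumerate}
\item Section~\ref{sec:main} uses neither the teams nor the zero-sum condition. Theorem~\ref{thm:main} therefore holds for~\eqref{eq:dyn} with arbitrary payoffs $u_1,\dots,u_N$, that is, in every finite game with two actions per player. The threshold in (i) is explicit: with payoffs in $[0,1]$ and entropy in bits, any positive $\varepsilon<\min_v\max_ka_k(v)$ works.

\item The proof also classifies single trajectories: an interior trajectory has $\int_0^\infty H\,dt<\infty$ if and only if it converges to a strict pure equilibrium. Indeed, a finite integral excludes Case~1. The argument for (ii) then excludes any gene with $a_k(v)\ge0$, so the majority corner $v$ is a strict equilibrium. Since $2d\le H$ is integrable, the trajectory enters the region $d<c/4$ of part (iii), and so converges to $v$. Conversely, a trajectory that converges to a strict equilibrium enters that region, and its entropy integral is finite.

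\item Section~\ref{sec:example} proves Theorem~\ref{thm:example} with the same exceptional set $X=Y=0$ as in~\cite{RSS}. It does not recover the additional picture given there, in which the trajectory circulates past four corners in turn.
\end{enumerate}

\end{document}
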